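# I.C.A.: separation by odd cumulants from a sum of squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Nadal and Parga concerns $N$ real linear mixtures of $N$ independent sources. For odd $k\ge3$, whitening and the cancellation of the cross-cumulants $\langle h_i^{k-1}h_j\rangle_c$ separate every source whose $k$-th cumulant is nonzero. This note derives the whole theorem from one identity: the scalar product of two rows of the matrix of these cumulants is a sum of squares.

## 1. Introduction

In Independent Component Analysis (ICA), a small number of cumulants can certify that Blind Source Separation (BSS) has succeeded. As stated in [Nadal and Parga, 1997][1], with the proof deferred to [2], whitening and $N(N-1)$ conditions of one odd order $k\ge3$ suffice, provided that at most one source has a zero $k$-th cumulant. If several do, the other sources are still extracted. Related small sets of conditions were studied in [Zhu, Cao and Ding, 1999][3].

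The question has since reappeared as that of the uniqueness of an orthonormal eigenbasis of a diagonal tensor. In this language, part (i) of Theorem 1 below is in [Ribot, Seigal and Zwiernik, 2025][4, Theorem 4.4]. That paper treats order three by a reduction to plane rotations [4, Theorem 4.1]. For generic diagonal tensors of any order, it takes the list of all eigenvectors from [Robeva, 2016][5] and tests the orthogonality of those with overlapping supports [4, Lemma 3.3]. This last argument is the closest precedent I know, and it is compared with the present one in Section 3. I have not been able to consult the proofs in [2] and [3], or that of [4, Theorem 4.4], so the comparison does not extend to them.

The proof below multiplies the matrix of cross-cumulants by its transpose and reads off the answer. It needs no eigenvectors, no reduction to two dimensions, and no separate argument for vanishing cumulants. The reduction to an orthogonal matrix, and the use of orthogonally invariant quadratic expressions in the cumulants, are classical [6, 7]. The contribution here is the use of the off-diagonal identity (6). Section 2 recalls the standard preliminaries, and Section 3 gives the proofs.

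## 2. Cumulants of the outputs

### 2.1. Mixture and whitening

The data are $\mathbf S=\mathbf M\boldsymbol\sigma$ and the outputs are $\mathbf h=\mathbf J\mathbf S$, where $\mathbf M$ and $\mathbf J$ are real $N\times N$ matrices. The sources $\sigma_1,\dots,\sigma_N$ are real and independent, with variances $K_a^0>0$ and finite moments of order $k$. Put $\mathbf K^0=\operatorname{diag}(K_a^0)$ and $s_a=\sigma_a/\sqrt{K_a^0}$. Then

$$
\mathbf h=\mathbf X\mathbf s,\qquad \mathbf X\equiv\mathbf J\mathbf M(\mathbf K^0)^{1/2}. \tag{1}
$$

The covariance matrix of $\mathbf h$ is $\mathbf X\mathbf X^T$. So the whitening condition $\langle h_ih_j\rangle_c=\delta_{ij}$ says exactly that $\mathbf X$ is orthogonal.

A *sign-permutation* is a permutation matrix with arbitrary signs on its entries. The matrix $\mathbf X$ equals a sign-permutation $\mathbf P$ precisely when $\mathbf J=\mathbf P(\mathbf K^0)^{-1/2}\mathbf M^{-1}$. This means that $\mathbf J$ inverts $\mathbf M$ up to order, signs and rescaling to unit variance.

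### 2.2. Cumulants of order $k$

Let $\zeta_a=\langle s_a^k\rangle_c$, which vanishes exactly when the $k$-th cumulant of $\sigma_a$ does. Cumulants are multilinear, and cross-cumulants of independent variables are zero. Hence

$$
\langle h_{i_1}\cdots h_{i_k}\rangle_c=\sum_{a=1}^N\zeta_a\,X_{i_1a}\cdots X_{i_ka}. \tag{2}
$$

Let $L$ be the number of nonzero $\zeta_a$, and number the sources so that these are $\zeta_1,\dots,\zeta_L$.

## 3. BSS from conditions on cross-cumulants

**Theorem 1** (Nadal and Parga [1]). *In the setting of Section 2, let $k\ge3$ be odd, and consider the conditions*

$$
\begin{cases}
\langle h_ih_j\rangle_c=\delta_{ij} & \text{for all } i,j,\\
\langle h_i^{k-1}h_j\rangle_c=0 & \text{for all } i\ne j.
\end{cases} \tag{3}
$$

- *(i) If $L\ge N-1$, they hold if and only if $\mathbf X$ is a sign-permutation.*

- *(ii) For any $L$, and in particular for $1\le L\le N-2$, they hold if and only if*

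$$
\mathbf X=\mathbf P\begin{pmatrix}\mathbf I_L&0\\0&\mathbf R\end{pmatrix}, \tag{4}
$$

*where $\mathbf P$ is a sign-permutation and $\mathbf R$ is any orthogonal matrix of size $N-L$.*

**Proof.** Assume (3), and set $C_{ij}=\langle h_i^{k-1}h_j\rangle_c$. By (2),

$$
\mathbf C=\mathbf B\mathbf X^T,\qquad B_{ia}\equiv\zeta_aX_{ia}^{k-1}. \tag{5}
$$

Since $\mathbf X$ is orthogonal, $\mathbf C\mathbf C^T=\mathbf B\mathbf B^T$, that is,

$$
\boxed{\;(\mathbf C\mathbf C^T)_{ij}=\sum_a\zeta_a^2\,(X_{ia}X_{ja})^{k-1}.\;} \tag{6}
$$

For $i\ne j$ the left side is zero, because $\mathbf C$ is diagonal. The right side is a sum of squares, because $k-1$ is even. Therefore

$$
\zeta_aX_{ia}X_{ja}=0\qquad\text{for all } a \text{ and all } i\ne j. \tag{7}
$$

So each of the first $L$ columns of $\mathbf X$ has at most one nonzero entry. As columns and rows have unit length, there is one such entry, it is $\pm1$, and the rest of its row is zero. Reordering the rows and changing their signs gives (4), where $\mathbf R$ is orthogonal because $\mathbf X$ is.

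Conversely, a matrix of the form (4) is orthogonal and satisfies (7). By (2), every cross-cumulant of order $k$ then vanishes term by term, so (3) holds. This proves (ii). Part (i) is the case where $\mathbf R$ is absent or equal to $\pm1$. ∎

*Remark on even orders.* The parity assumption is needed, as noted in [1]. Take $N=2$, $\zeta_1=\zeta_2\neq0$ and $h_{1,2}=(s_1\pm s_2)/\sqrt2$. For even $k$, formula (2) shows that (3) holds, although neither source is separated. The two terms of (6) then cancel.

*Comparison with the eigenvector argument.* Conditions (3) make each row of $\mathbf X$ a solution of the nonlinear system $\zeta_aX_{ia}^{k-1}=\lambda_iX_{ia}$. To obtain Theorem 1 by the method of [4, Lemma 3.3] and [5], one goes through four steps:

1. Set aside the rows with $\lambda_i=0$, and check that they involve only sources with $\zeta_a=0$.
2. Check that the other rows involve only sources with $\zeta_a\ne0$.
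3. Solve for their nonzero entries, $X_{ia}=(\lambda_i/\zeta_a)^{1/(k-2)}$.
4. Insert these roots into the scalar product of two rows, and verify that all terms on their common support have the same sign.

Both arguments ultimately rest on an absence of cancellation. Identity (6) exhibits it without solving the system, and replaces all four steps by one matrix product.

Unlike the eigenvector equations, (6) holds for *every* whitening matrix, so it also covers approximate solutions. Suppose that $k\geq3$ is odd, the outputs are white, and $|C_{ij}|\le\varepsilon$ for $i\ne j$. By (2), $|C_{ii}|\le\zeta_*\equiv\max_a|\zeta_a|$. Keeping a single term of (6) then gives a quantitative form of (7):

$$
\zeta_a^2\,(X_{ia}X_{ja})^{k-1}\le2\zeta_*\varepsilon+(N-2)\varepsilon^2\qquad(i\ne j). \tag{8}
$$

The same computation proves the second theorem of [1], which uses three indices and allows either parity.

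**Theorem 2** (Nadal and Parga [1]). *In the setting of Section 2, let $k>m\ge2$ be integers. Statements (i) and (ii) of Theorem 1 hold with (3) replaced by*

$$
\begin{cases}
\langle h_ih_j\rangle_c=\delta_{ij} & \text{for all } i,j,\\
\langle h_i^{k-m}h_j^{m-1}h_l\rangle_c=0 & \text{unless } i=j=l.
\end{cases} \tag{9}
$$

**Proof.** Assume (9) and fix $i\ne j$. By (2) and the orthogonality of $\mathbf X$,

$$
0=\sum_l\langle h_i^{k-m}h_j^{m-1}h_l\rangle_c^2=\sum_a\big(\zeta_aX_{ia}^{k-m}X_{ja}^{m-1}\big)^2 .
$$

This gives (7). From (7) onward, the proof of Theorem 1, including the converse, makes no use of parity and applies unchanged. ∎

## 4. Conclusion

For white outputs and odd $k\ge3$, the scalar product of two distinct rows of $\mathbf C$ is a sum of nonnegative contributions, one per source. It vanishes exactly when the two outputs share no source with a nonzero $k$-th cumulant. Since a diagonal matrix has orthogonal rows, both the complete and the partial separation statements of Nadal and Parga follow.
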